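# Nested Loops in Knowledge-Based Plans: A Succinctness Hierarchy and a Separation from Finite-State Controllers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every solvable planning problem is solved by a knowledge-based program (KBP) with a single loop, and KBPs with loops are known to be more succinct than KBPs without. We ask whether any further control structure matters. We prove, with no complexity assumption, that each level of loop nesting can save an exponential: for every $d$, there are problems of size polynomial in $n$ which one fixed KBP of nesting depth $d+1$ solves, while all valid KBPs of depth $d$ have size $\Omega(2^n)$. For $d\ge1$ this is tight for these problems up to a factor $O(n)$. We also exhibit problems which one fixed finite-state controller solves, while all valid KBPs, of any depth, have size $\Omega(2^n)$. The problems have atomic positive goals, nondeterministic ontic actions and one sensing action. The lower bounds concern KBPs with no auxiliary variables, and extend to any number of auxiliary bits that is fixed before the problems are chosen.

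## 1. INTRODUCTION

A knowledge-based program (KBP) [8] selects actions by testing what the agent knows. In the planning framework of Lang and Zanuttini [12, 13], such programs are built from actions with sequences, conditionals and while loops. A KBP therefore draws on two sources of information: the knowledge state, and the point that control has reached in the text of the program.

The second source looks redundant. The knowledge state determines everything that can happen next, so every solvable problem has a plan of the form "until the goal holds, take the action that suits the knowledge state". Existing work on succinctness accordingly concentrates on the first source. Lang and Zanuttini [13] prove that KBPs are more succinct than policies that branch on feedbacks, and Zanuttini *et al.* [16] develop this comparison. Limits on other compact representations of plans are given by Bäckström and Jonsson [2]. The only separation between control structures for KBPs that we know of is that loops add succinctness [13, Proposition 3].

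This leaves a natural question. *Is one loop enough, and is anything lost by writing plans as structured programs rather than as arbitrary control graphs?* Control graphs are common in planning, under the name of finite-state controllers [5], and [13] counts them among the special cases of KBPs.

For programs with uninterpreted tests, such questions are classical. With enough auxiliary variables one loop suffices [4, 9]. Without them, some flowcharts have no structured equivalent, as shown by Ashcroft and Manna [1], Kosaraju [10], and Kozen and Tseng [11]. Ten Cate and Kappé [6] extend this to any finite set of regular control operations, and Lipton *et al.* [14] study the cost of simulating one control structure by another. These results do not settle the question for KBPs. A KBP need not imitate a given program, since any valid plan will do. It may also test the knowledge state, which contains all that the program counter could usefully record.

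We overcome this by placing a finite automaton in the knowledge state so that the agent always knows its current state, but needs exponentially many epistemic atoms to read it reliably. Section 3 gives the construction. Section 4 proves a dichotomy for it: the smallest plan of a given nesting depth has constant size if an ordinary while program of that depth can follow the automaton, and exponential size otherwise. Section 5 derives the main results:

- (a) KBPs of depth $d+1$ are exponentially more succinct than KBPs of depth $d$, for every $d$;
- (b) KBPs with one loop are exponentially more succinct than those which choose one action per iteration from the knowledge state alone;
- (c) finite-state controllers and KBPs over the variables and actions of the problem are incomparable in succinctness.

Section 5 also gives two limits. For purely epistemic problems, every fixed depth collapses to depth 0. And a superexponential version of our gaps above depth 0 would imply a formula size lower bound for EXPTIME.

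## 2. PRELIMINARIES

We use the framework of [13]. A *state* is a valuation of a finite set of propositional variables, and a *knowledge state* is a nonempty set $M$ of states. For a propositional formula $\varphi$, the *atom* $\mathbf K\varphi$ holds in $M$ if all states of $M$ satisfy $\varphi$. *Conditions* are Boolean combinations of atoms, with negations pushed down to the atoms.

An *ontic action* gives each state a nonempty set of outcomes, described by a propositional theory. It replaces $M$ by the union of the outcomes of its states. An *epistemic action* is a list of feedbacks $\mathbf K\varphi_i$ such that $\bigvee_i\varphi_i$ is valid. Any feedback consistent with $M$ may be received, and $M$ is then restricted to the models of $\varphi_i$.

A *planning problem* consists of an initial knowledge state, a set of actions, and a goal condition. KBPs are built from the empty program and the actions by sequence, **if** and **while**. The size $|\pi|$ is the number of occurrences of actions plus the total size of the conditions. A KBP is *valid* if all its executions terminate in a knowledge state satisfying the goal.

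A class of plans is *more succinct* than another if it has polynomial-size valid plans for every family of problems for which the other does, and for some family for which the other does not.

*Control structure.* The *depth* of a program is the maximum number of nested loops in it. A program is *flat* if it is a single loop whose body is built from single actions by conditionals only. In a flat KBP the next action depends only on the knowledge state, as in the case statements of [8].

Each occurrence $U$ of a subprogram has an entry $in(U)$ and an exit $out(U)$. The *positions of* $U$ are the entries and exits of $U$ and of its subprograms. Control leaves $U$ only through $out(U)$. If $U$ is a loop with body $C$, its condition is evaluated at $in(U)$, and $out(C)$ is followed by $in(U)$.

Let $p$ be the exit of an occurrence of an action in $\pi$. Running $\pi$ from $p$ amounts to running a *residual* program $\pi_p$. It is the concatenation, from the inside out, of the loops enclosing $p$ and of the second operands of the sequences whose first operand contains $p$. Its depth is at most that of $\pi$, and $\pi_p=\pi$ if $\pi$ is flat. For $p=in(\pi)$ we put $\pi_p=\pi$.

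*Auxiliary memory.* For $\beta\ge1$, the problem $P^\beta$ is $P$ with a fresh *register* ranging over $\{1,\dots,\beta\}$. The register is initially 1, and the actions of $P$ do not change it. New ontic actions $set_v$ assign $v$ to it and change nothing else. Conditions may mention the register. Thus $b$ auxiliary bits correspond to $\beta=2^b$. We identify $P^1$ with $P$, reading $set_1$ as the empty program.

*Controllers.* A *finite-state controller* is a finite directed graph with an initial node, in which each node is terminal or carries an action. A node with an ontic action has one outgoing edge. A node with an epistemic action has one edge per feedback, and execution follows the edge of the feedback received. Validity is defined as for KBPs.

## 3. SCHEMES AND TRACKING PROBLEMS

An *automaton* $A$ has a finite set $Q$ of *modes*, an initial mode $q_0$, a finite nonempty alphabet $\Sigma$, and a total transition function $(q,a)\mapsto q\cdot a$. We add a symbol $\#$, which asks the agent for the current mode and then resets the automaton. We write $\Sigma_\#=\Sigma\cup\{\#\}$. A further symbol "?" indicates that the next input symbol has not been read yet.

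*Schemes.* We first describe the task of following $A$ for programs with no epistemic tests.

DEFINITION 1 (SCHEME). *A* view *is a pair $(x,v)$ with $x\in\Sigma_\#\cup\{?\}$ and $1\le v\le\beta$. A* $\beta$-scheme *has the syntax of a KBP, but its conditions are sets of views. It runs on an infinite word over $\Sigma_\#$. A* configuration *$(p,q,x,v)$ consists of a position, a mode and a view. The run starts at the entry, with mode $q_0$ and view $(?,1)$. The actions are the following:*

- *$read$ consumes an input symbol and stores it in $x$ if $x={?}$, and does nothing otherwise;*
- *$set_w$ assigns $w$ to $v$;*
- *$next$ is permitted if $x\in\Sigma$, and sets $q:=q\cdot x$ and $x:={?}$;*
- *$say_{q'}$, for $q'\in Q$, is permitted if $x=\#$, and sets $q:=q_0$ and $x:={?}$. It is a* wrong answer *if $q'$ differs from the mode in which it is executed.*

*The actions $next$ and $say_{q'}$ are called* moves. *An* error *is a forbidden move, a wrong answer, termination, or running forever with no further move. The scheme* tracks *$A$ if it commits no error on any input.*

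Conditions cannot see the mode. A scheme must therefore keep it in its position and its register.

EXAMPLE 1. *The* parity automaton *has modes $0,1$, with $q_0=0$, and one letter $a$ which exchanges them. It is tracked by the following 1-scheme of depth 1:*

```
while true do
  read;
  if x = # then say_0
  else next; read; if x = # then say_1 else next endif
  endif
endwhile
```

*Tracking problems.* We now turn $A$ into a planning problem. A hidden counter $z$ measures the work that remains. A correct move lowers it by at least one, and a wrong answer may raise it. The mode may be corrupted, but only together with a large drop of $z$. Thus the true mode is always carried by the possible states with the largest counter.

Let $n\ge1$, $D=2^n$ and $N=D^2$. For $-1\le T\le N$ and $q\in Q$, let

$$E(T,q)=\{(z,r)\in\{0,\dots,N\}\times Q\ :\ z\le T\text{, and }r=q\text{ or }z\le T-D\}.$$

The states of the problem are the triples $(z,r,c)\in\{0,\dots,N\}\times Q\times\Sigma_\#$, and two further states $win$ and $lose$. We write

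$$M(T,q,x)=E(T,q)\times\{x\}\quad(x\in\Sigma_\#),\qquad M(T,q,?)=(E(T,q)\times\Sigma_\#)\cup\{win\}.$$

In particular, $M(-1,q,?)=\{win\}$.

DEFINITION 2 (TRACKING PROBLEM). *The problem $P_n(A)$ has initial knowledge state $M(N,q_0,?)$, goal $\mathbf K(c=win)$, and the following actions.*

- *The ontic action $next$. From $(z,r,a)$ with $a\in\Sigma$, its set of outcomes is $M(z-1,r\cdot a,?)$. From $(z,r,\#)$, it leads to $lose$.*
- *The ontic actions $say_{q'}$, for $q'\in Q$. From $(z,r,\#)$, the set of outcomes is $M(z-1,q_0,?)$ if $r=q'$, and $M(\min(z-1+D,N),q_0,?)$ otherwise. From $(z,r,a)$ with $a\in\Sigma$, the action leads to $lose$.*
- *The epistemic action $read$. It has a feedback $\mathbf K(c=x)$ for each $x\in\Sigma_\#\cup\{win\}$, and a last feedback stating that $c$ has none of these values.*

*Ontic actions leave $win$ and $lose$ unchanged.*

We encode $z$ in binary and use one variable for each value of $r$ and of $c$. The states $win$ and $lose$ are two more values of $c$, with $z=0$ and $r=q_0$. Valuations that encode no state are unreachable, and the theories send them to $lose$. The only arithmetic needed is comparison and the addition of constants. Hence $P_n(A)$ has size polynomial in $n$, $|Q|$ and $|\Sigma|$.

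PROPOSITION 1. *Let $0\le T\le N$.*

1. *In $M(T,q,?)$, the possible results of $read$ are $\{win\}$ and all the $M(T,q,x)$ with $x\in\Sigma_\#$. In the latter, $read$ changes nothing.*
2. *For $a\in\Sigma$, $next$ leads from $M(T,q,a)$ to $M(T-1,q\cdot a,?)$.*
3. *The action $say_{q'}$ leads from $M(T,q,\#)$ to $M(T-1,q_0,?)$ if $q'=q$, and to $M(\min(T-1+D,N),q_0,?)$ otherwise.*
4. *A valid KBP makes no other move in a knowledge state $M(T,q,x)$.*

PROOF. Item 1 is immediate. For the next two items, note that $E(z,r)\subseteq E(T',q')$ whenever $z\le T'$ and either $r=q'$ or $z\le T'-D$.

In Item 2, the state $(T,q,a)$ contributes the whole claimed set. Any other state $(z,r,a)$ has either $r=q$ and $z\le T$, or $z-1\le(T-1)-D$. So it contributes a subset.

In Item 3, each state contributes some $M(z',q_0,?)$, and these sets grow with $z'$. If $q'\neq q$, the state $(T,q,\#)$ gives the largest possible $z'$. If $q'=q$, it gives $z'=T-1$. The states with $r=q$ give no more, and those with $r\ne q$ give $z'\le(T-D)-1+D=T-1$.

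Any other move makes $lose$ possible. If $read$ returns its last feedback from then on, $lose$ remains possible and the goal is never reached. □

We call $T$ the *level* of the knowledge state. In $P_n(A)^\beta$ the value of the register is always known, and we write $M(T,q,x,v)$ for $M(T,q,x)$ with register value $v$. By Proposition 1, the components $q,x,v$ evolve exactly as in Definition 1 until the goal is reached.

## 4. FROM SCHEMES TO SUCCINCTNESS

We begin with the upper bounds.

PROPOSITION 2. *Fix an automaton $A$.*

1. *If a $\beta$-scheme of depth $d$ tracks $A$, then one KBP of depth $d$ is valid for $P_n(A)^\beta$ for all $n$.*
2. *In all cases, $P_n(A)$ has a valid flat KBP of size $O(n2^n)$.*

PROOF. For Item 1, express a symbol $x\in\Sigma_\#$ by $\mathbf K(c=x)$, the symbol ? by $\bigwedge_{x\in\Sigma_\#}\neg\mathbf K(c=x)$, and a register value by the corresponding atom. This translates sets of views into conditions. Add the conjunct $\neg\mathbf K(c=win)$ to every loop condition.

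Until the goal holds, an execution of this KBP is a run of the scheme on the symbols received. The scheme commits no error, so it keeps making moves, and each move lowers the level by one. The goal therefore holds after at most $N+1$ moves. It then continues to hold, all loops are exited, and the KBP terminates.

For Item 2, let

$$\Psi_q=\bigwedge_{j=0}^{D}\big(\mathbf K(z\ne jD)\ \vee\ \neg\mathbf K\neg(z=jD\wedge r=q)\big).$$

This condition holds in $M(T,q,\#)$, since $(jD,q)\in E(T,q)$ whenever $jD\le T$. It fails in $M(T,q',\#)$ for $q'\ne q$. Indeed, for $j=\lfloor T/D\rfloor$ the value $z=jD$ is possible, but only together with $r=q'$.

Consider the flat KBP which, until the goal holds, executes $say_q$ if $\mathbf K(c=\#)\wedge\Psi_q$ holds, $next$ if $\mathbf K(c=a)$ holds for some $a\in\Sigma$, and $read$ otherwise. Each of its moves lowers the level, so it is valid. Its size is $O(nD)$. □

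The next proposition is our main tool. Its starting point is that an atom can reveal the mode only in a short range of levels. This is in the spirit of arguments about the largest element of a set, such as those for Beigel's ODD-MAX-BIT function [3].

PROPOSITION 3. *Let $\gamma=2\beta(|Q|+|\Sigma|+1)$, and let $\pi$ be a valid KBP for $P_n(A)^\beta$ with $\gamma(|\pi|+1)\le2^n$. Then $A$ is tracked by a $\beta$-scheme whose depth is at most that of $\pi$. If $\beta=1$ and $\pi$ is flat, the scheme is flat.*

PROOF. Let $s=|\pi|$. We find a range of levels in which $\pi$ behaves as a scheme. We then show that, unless a residual of this scheme tracks $A$, the environment can prevent $\pi$ from ever getting below this range.

*Step 1: levels at which the conditions see only the view.* Fix an atom $\mathbf K\varphi$ of $\pi$ and a view $(x,v)$. Call a pair $(z,r)$ *bad* if $\varphi$ is false in some state $(z,r,c)$ with register value $v$, where $c=x$ if $x\in\Sigma_\#$, and $c\in\Sigma_\#$ is arbitrary if $x={?}$.

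Suppose that no pair is bad, or that $x={?}$ and $\varphi$ is false in $win$ with register value $v$. Then the truth value of $\mathbf K\varphi$ in $M(T,q,x,v)$ does not depend on $T$ or $q$.

Otherwise, let $m$ be the least first component of a bad pair. The atom is true if $T<m$. It is false if $T\ge m+D$, since $E(T,q)$ then contains $(m,r)$ for every $r$. Both statements hold for every $q$. Call $\{m,\dots,m+D-1\}$ the *critical interval* of the atom and the view.

Split $\{1,\dots,N\}$ into $D$ blocks of $D$ consecutive integers. There are at most $s\beta(|\Sigma|+2)$ critical intervals, and each meets at most two blocks. Since $2s\beta(|\Sigma|+2)\le\gamma s<D$, some block

$$J=\{L-D+1,\dots,L\}$$

meets none of them. For $T\in J$, the truth value of each condition of $\pi$ in $M(T,q,x,v)$ therefore depends only on $(x,v)$. Replace each condition by the set of views in which it is then true. This gives a $\beta$-scheme $S$, with the same positions as $\pi$, which behaves as $\pi$ while the level is in $J$.

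*Step 2: errors occur early.* Call a position a *checkpoint* if it is the entry of $S$ or the exit of an occurrence of an action. There are at most $s+1$ checkpoints.

Suppose that for some checkpoint $p$ and some $v$, no run of $S$ from $(p,q_0,?,v)$ commits an error. Then $set_v;S_p$ tracks $A$, and it has the required form. So assume, for a contradiction, that there is no such pair.

For each $p$ and $v$, choose an input on which the run from $(p,q_0,?,v)$ commits an error, such that the number $\ell$ of moves preceding the first error is minimal. Let $\kappa_0$ be the starting configuration, and let $\kappa_i$ be the configuration just after the $i$th move, for $1\le i\le\ell$. Each $\kappa_i$ is at a checkpoint, has symbol ?, and is reached after exactly $i$ input symbols have been consumed. If $\kappa_i=\kappa_j$ with $i<j$, deleting the symbols $i+1,\dots,j$ would contradict minimality. Hence

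$$\ell+1\le(s+1)\beta|Q|\le D.$$

*Step 3: an infinite execution.* Say that an execution of $\pi$ is *high* when it is at a checkpoint, in a knowledge state $M(T,q_0,?,v)$ with $T\ge L$. It is high at the start. We show that a high execution can always be extended, by at least one move, so as to be high again. We never use the feedback $win$.

If $T>L$, let $read$ return $\#$. By validity and Proposition 1, $\pi$ eventually makes a move, and this move is some $say_{q'}$. The new level is at least $T-1\ge L$, so the execution is high.

If $T=L$, supply the input chosen in Step 2 for the current checkpoint and register value. Up to the first error of $S$, the level stays in $\{L-\ell,\dots,L\}\subseteq J$. So $\pi$ behaves as $S$ and commits the same error. A forbidden move, termination, or an infinite run without moves would contradict validity. The error is therefore a wrong answer, given at level $L-\ell$. The new level is

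$$\min(L-\ell-1+D,\ N)\ \ge\ L,$$

so the execution is high again.

Thus $\pi$ has an infinite execution, which contradicts its validity. □

Propositions 2 and 3 give a dichotomy. Fix $A$, $\beta$ and a depth bound $d\ge1$, possibly infinite. The smallest valid KBP of depth at most $d$ for $P_n(A)^\beta$ has size $O(1)$ if a $\beta$-scheme of depth at most $d$ tracks $A$. Otherwise, its size lies between $\Omega(2^n)$ and $O(n2^n)$.

Observe that the lower bound counts only atoms and occurrences of actions. It would still hold if the formulas inside $\mathbf K$ were free of charge.

## 5. SEPARATING CONTROL STRUCTURES

All families of problems in Propositions 4 to 6 have size polynomial in $n$. The constants hidden in $O$ and $\Omega$ depend on the fixed parameters $d$, $\beta$ and $k$.

PROPOSITION 4 (NESTING HIERARCHY). *For all $d\ge0$ and $\beta\ge1$, there is a family $(P_n)$ of problems with an atomic positive goal such that:*

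1. *one KBP of depth $d+1$, using no register, is valid for every $P_n$;*
2. *every valid KBP of depth at most $d$ for $P_n^\beta$ has size $\Omega(2^n)$;*
3. *if $d\ge1$, some valid KBP of depth at most $d$ for $P_n$ has size $O(n2^n)$.*

*In particular, KBPs of depth at most $d+1$ are more succinct than KBPs of depth at most $d$.*

PROOF. The Appendix constructs an automaton $A_{d+1,\beta}$ which is tracked by a 1-scheme of depth $d+1$ (Proposition 10), and by no $\beta$-scheme of smaller depth (Proposition 11). Take $P_n=P_n(A_{d+1,\beta})$ and apply Propositions 2 and 3. □

The register must be bounded in advance, since a register that can hold the program counter reduces any program to a single loop [9].

There is also a gap inside depth 1.

PROPOSITION 5. *There is a family of problems which one KBP of depth 1 solves, and for which every valid flat KBP without a register has size $\Omega(2^n)$.*

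PROOF. Take $P_n(A)$ for the parity automaton. Example 1 and Proposition 2 give the upper bound. In a flat 1-scheme, the next action depends only on the current symbol. When that symbol is $\#$, the action would have to be $say_0$ on inputs starting with $\#$, and $say_1$ on inputs starting with $a\#$. So no flat 1-scheme tracks $A$, and Proposition 3 applies. □

Next we show that unbounded nesting does not make up for the absence of jumps. Let $Z_k$ be the automaton whose modes and letters are the integers modulo $k$, with $q_0=0$ and $q\cdot a=q+a$.

PROPOSITION 6 (CONTROLLERS). *Fix $k\ge10$ and let $P_n=P_n(Z_k)$.*

1. *One controller with $3k+1$ nodes is valid for every $P_n$.*
2. *If $\beta\le k/10$, every valid KBP for $P_n^\beta$, of any depth, has size $\Omega(2^n)$.*
3. *If $\beta\ge k$, one KBP of depth 1 is valid for every $P_n^\beta$.*

*Moreover, controllers and KBPs without a register are incomparable in succinctness.*

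PROOF. The controller has a terminal node and three nodes $R_q,X_q,Y_q$ for each mode $q$. It starts at $R_0$. Node $R_q$ executes $read$, and goes to $X_{q+a}$ on a letter $a$, to $Y_q$ on $\#$, and to the terminal node otherwise. Node $X_q$ executes $next$ and goes to $R_q$. Node $Y_q$ executes $say_q$ and goes to $R_0$. By Proposition 1, every move lowers the level until the knowledge state is $\{win\}$, and the controller stops only in that knowledge state. This proves Item 1.

No $\beta$-scheme tracks $Z_k$ when $k\ge10\beta$ (Proposition 12 in the Appendix), so Item 2 follows from Proposition 3.

For Item 3, let the register store the mode. Consider the scheme with one loop whose body reads a symbol, branches on the view, makes the correct move and updates the register. It tracks $Z_k$, so Proposition 2 applies.

Items 1 and 2 give one direction of incomparability. For the other, take an $n$-bit counter known to start at $2^n-1$, with decrement as the only action and goal $\mathbf K(z=0)$. A loop of size $O(n)$ solves this problem. A valid controller cannot branch, so it follows a simple path, which must contain at least $2^n-1$ nodes. □

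Thus 31 nodes can do what no KBP of subexponential size can. A valid controller can always be unfolded into a KBP, but a polynomial-size translation must in general add variables. For $P_n(Z_k)$, the number of auxiliary bits needed is $\log_2k$ up to an additive constant.

We end with two limits on these results. First, the hierarchy needs ontic actions.

PROPOSITION 7. *Let $P$ have only epistemic actions, with $f\ge1$ feedbacks in total. If $P$ has a valid KBP $\pi$ of depth $d$, it has a valid while-free KBP of size at most $f^d|\pi|$.*

PROOF. Along an execution the knowledge state only shrinks, and each feedback shrinks it at most once. An iteration of a loop which leaves the knowledge state unchanged could be repeated forever with the same feedbacks. Hence a loop makes at most $f$ iterations each time it is entered. Replace each loop, with condition $\Phi$ and body $C$, by $f$ successive copies of **if** $\Phi$ **then** $C$ **endif**. The executions are unchanged, and each action or condition is copied at most $f^d$ times. □

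Second, suppose that some family of solvable problems needs more than singly exponential size in a class containing the flat KBPs. Then the following proposition yields a formula size lower bound for EXPTIME.

PROPOSITION 8. *If every language in* EXPTIME *has Boolean formulas of polynomial size, then every solvable problem $P$ with $m$ variables has a valid flat KBP of size polynomial in $2^m$ and the size of $P$.*

PROOF. Let $t(M)$ be the least number of actions within which the goal can be guaranteed from $M$. If $0<t(M)<\infty$, let $\sigma(M)$ be the first action all of whose possible results have a smaller value of $t$.

Given $P$, an action $\alpha$, and the $2^m$-bit characteristic vector of $M$, backward induction over all knowledge states decides whether $\sigma(M)=\alpha$. This takes time exponential in the length of the input, so the hypothesis provides a formula of polynomial size for it. Fix the bits describing $P$ and $\alpha$. Replace the bit of each state by $\neg\mathbf K\neg\chi$, where $\chi$ is the conjunction of literals describing that state, and push negations inwards. The resulting conditions give a flat KBP which applies $\sigma$ until the goal holds. □

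## 6. CONCLUSION

One loop is enough to solve every solvable problem, but no fixed nesting depth is enough to preserve succinctness, and neither is structured programming as a whole. The table summarizes the separations. Each row refers to its own family of problems, of size polynomial in $n$.

| Constant-size plan among | Restricted class | Smallest plan in that class |
|---|---|---|
| KBPs of depth 1 | while-free KBPs, fixed register | $\Omega(2^n)$ |
| KBPs of depth 1 | flat KBPs, no register | $\Omega(2^n)$ and $O(n2^n)$ |
| KBPs of depth $d+1$, $d\ge1$ | KBPs of depth $\le d$, fixed register | $\Omega(2^n)$ and $O(n2^n)$ |
| controllers | all KBPs, fixed register | $\Omega(2^n)$ and $O(n2^n)$ |

Our problems use both sensing and nondeterministic ontic actions. We leave open whether the hierarchy is strict above depth 1 when there is no sensing, or when all ontic actions are deterministic. For purely epistemic problems, Proposition 7 leaves open whether loops of unbounded depth can be removed at polynomial cost.

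# APPENDIX

Both lower bounds for schemes use automata in which every letter permutes the modes. Call a configuration *accessible* if it occurs in the run on some input that does not contain $\#$.

PROPOSITION 9. *Let $S$ track an automaton in which every letter permutes the modes. If $(p,q,x,v)$ and $(p,q',x,v)$ are both accessible, then $q=q'$.*

PROOF. Continue both runs with $\#$ as the next unread symbol. Conditions do not see the mode, so both runs go through the same positions and views, and give the same answer. This answer is correct in both runs. If $x={?}$, this means $q=q'$. If $x\in\Sigma$, it means $q\cdot x=q'\cdot x$, and again $q=q'$. □

Hence, for a given position and a given symbol, at most $\beta$ modes occur in accessible configurations.

## A. NESTING DEPTH

The construction adapts to schemes the approach of Eggan [7] and McNaughton [15] to star height.

Fix $\beta$. Define alphabets by $\Sigma_1=\{e\}$ and

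$$m_j=\beta(|\Sigma_j|+1)+1,\qquad\Sigma_{j+1}=\Sigma_j\cup\{a_{j,1},\dots,a_{j,m_j}\},$$

where the letters $a_{j,i}$ are new.

The modes of $A_{h,\beta}$ are the nodes of a rooted tree, and the root is the initial mode. The root has height $h$ and the leaves have height 1. Each node of height $j+1$ has $m_j$ children, of height $j$, and the edge to its $i$th child is labelled $a_{j,i}$.

The alphabet is $\Sigma_h$. A letter exchanges the endpoints of every edge that it labels, and fixes all other nodes. Edges with the same label are disjoint, so every letter is a permutation.

For a node $w$ of height $j$, let $Q_w$ be the set of nodes of its subtree. The letters of $\Sigma_j$ map $Q_w$ into itself, and any node of $Q_w$ can be sent to any other by a word over $\Sigma_j$.

PROPOSITION 10. *A 1-scheme of depth $h$ tracks $A_{h,\beta}$.*

PROOF. For a node $w$ other than the root, let $\lambda(w)$ be the label of the edge to its parent. Write $w_1,\dots,w_m$ for the children of a node $w$, if any, and write `step` for $next;read$. The scheme $S$ is given by the following macros.

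```
Body(w)  =  if x = # then say_w
            else if x = λ(w_1) then Visit(w_1)
            ...
            else if x = λ(w_m) then Visit(w_m)
            else step

Visit(w) =  step;
            while x ∉ {λ(w), ?} do Body(w) endwhile;
            if x = λ(w) then step endif

S        =  while true do read; Body(root) endwhile
```

We prove the following by induction on the height of $w$. Suppose that Body($w$) is entered in mode $w$, with a symbol of $\Sigma_\#$ that is different from $\lambda(w)$ if $w$ is not the root. Then it makes at least one move and commits no error. If it finishes, it does so either in mode $w$ with a symbol of $\Sigma_\#$, or in mode $q_0$ with symbol ?.

This is clear for the first branch. It holds for the last branch because the current letter then labels no edge at $w$.

In Visit($w_i$), the first step leads to mode $w_i$. By induction, every iteration of the loop makes a move and commits no error. If the loop is exited, there are two cases. Either the mode is $w_i$ and the symbol is $\lambda(w_i)$, and the last step returns to $w$. Or the mode is $q_0$ and the symbol is ?, and nothing more is done. This proves the claim.

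Every iteration of the outer loop therefore enters Body(root) in mode $q_0$ with a symbol of $\Sigma_\#$, so $S$ tracks the automaton. For $w$ of height $j$, Body($w$) has depth $j-1$. Hence $S$ has depth $h$. □

PROPOSITION 11. *Every $\beta$-scheme which tracks $A_{h,\beta}$ has depth at least $h$.*

PROOF. Let $S$ be such a scheme, and let $w$ be a node of height $j$. A *$w$-configuration* is an accessible configuration whose mode is in $Q_w$ and whose symbol is in $\Sigma_j\cup\{?\}$. A *$w$-run* is a run from a $w$-configuration on an input over $\Sigma_j$. All its configurations are $w$-configurations.

Say that a subprogram $U$ *confines* $w$ if there is a $w$-configuration $\kappa$, at a position of $U$, from which no $w$-run visits $out(U)$. We call $\kappa$ a *witness*. Every configuration on a $w$-run from a witness is again a witness.

Since $S$ never terminates, it confines the root. It thus suffices to show that a subprogram $U$ which confines a node $w$ of height $j$ has depth at least $j$. We use induction on the structure of $U$, for all nodes at once. Let $\kappa$ be a witness.

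- If $U$ is empty or is an action, it confines no node.
- Let $U$ be $U_1;U_2$. If some $w$-run from $\kappa$ reaches a position of $U_2$, then $U_2$ confines $w$, because $out(U_2)$ is followed by $out(U)$. Otherwise these runs stay in $U_1$ after at most one step and never visit $out(U_1)$. Then $U_1$ confines $w$. In both cases the induction hypothesis applies.
- Let $U$ be a conditional. After at most one step, control is in one of its branches. The exit of that branch is followed by $out(U)$, so the branch confines $w$, and the induction hypothesis applies.

There remains the case of a loop $U$ with body $C$. If $j=1$ there is nothing to prove, so let $j\ge2$.

By Proposition 9, at most $\beta(|\Sigma_{j-1}|+1)=m_{j-1}-1$ modes occur in accessible configurations at $in(U)$ with a symbol in $\Sigma_{j-1}\cup\{?\}$. The node $w$ has $m_{j-1}$ children. Hence it has a child $w'$ such that $Q_{w'}$ contains none of these modes. In other words, no $w'$-configuration is at $in(U)$.

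The scheme executes $next$ once for each letter that it reads. So, by supplying suitable letters of $\Sigma_j$ from $\kappa$, we reach a configuration $\kappa'$ just after a $next$, with mode $w'$ and symbol ?. The run has not left $U$, so $\kappa'$ is at a position of $C$. It is a $w'$-configuration.

No $w'$-run from $\kappa'$ visits $in(U)$, and hence none visits $out(C)$. Thus $C$ confines $w'$. By induction $C$ has depth at least $j-1$, so $U$ has depth at least $j$. □

## B. CONTROLLERS

As in the classical results on structured programs [10, 11], the obstacle is that a subprogram has only one exit.

PROPOSITION 12. *If $k\ge10\beta$, no $\beta$-scheme tracks $Z_k$.*

PROOF. Suppose that $S$ does. For a subprogram $U$, let $R(U)$ be the set of modes $q$ for which some accessible configuration $(p,q,?,v)$ has $p$ at the entry of an occurrence of $read$ in $U$. Then $R(S)$ contains all $k$ modes. If $U$ is empty or is an action, Proposition 9 gives $|R(U)|\le\beta$.

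We claim that $|R(U)|\ge2\beta$ implies $|R(U)|\ge4\beta$.

Choose $2\beta$ modes of $R(U)$ and, for each of them, one configuration as in the definition of $R(U)$. For a chosen mode $q$ and a letter $a$, let the $read$ return $a$, and follow the run up to the next $read$ executed with symbol ?. This segment contains exactly one move, which is a $next$. From the first $read$ until this move, the mode is $q$ and the symbol is $a$. After the move, the mode is $q+a$ and the symbol is ?.

Call the pair $(q,a)$ *early* if the segment visits $out(U)$ before the move, and *late* if it does so after the move.

By Proposition 9 at $out(U)$ with symbol $a$, each letter $a$ belongs to at most $\beta$ early pairs. There are thus at most $k\beta$ early pairs, and one of the $2\beta$ chosen modes, say $q$, belongs to at most $k/2$ of them.

For this $q$, distinct letters $a$ give distinct modes $q+a$. By Proposition 9 at $out(U)$ with symbol ?, at most $\beta$ pairs $(q,a)$ are late.

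For each of the remaining letters, of which there are at least $k/2-\beta\ge4\beta$, the segment stays in $U$, so that $q+a\in R(U)$. This proves the claim.

Now take a minimal subprogram $U$ with $|R(U)|\ge2\beta$. It is neither empty nor an action. So it has one or two immediate subprograms, and $R(U)$ is the union of their sets. By the claim $|R(U)|\ge4\beta$, so one of these sets has at least $2\beta$ elements. This contradicts the minimality of $U$. □
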